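# Towers of Exponentials in the Entropy Barrier Method for Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Dang and Xu follows local minimum points of an entropy barrier function as the barrier parameter β tends to zero. We ask how small β may have to become before this path leaves a wrong answer. For every $n\ge3$ we give an $n$-variable problem, with integer data of magnitude $O(n^3)$ and only one local minimum point, on which the path stays with a nonoptimal point until $1/\beta$ exceeds a tower of $n-1$ exponentials. With exact line search, cooling factors of at least $1/2$ and a relative stopping test, the method needs a nonelementary number of stages. The height $n-1$ is best possible for nonconvex problems with integer data and nonzero principal minors: a local minimum point that survives a tower of this height continues to $\beta=0$ as an approximate local minimum point. If all diagonal entries are negative, one exponential suffices.

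**Key words:** Nonconvex Quadratic Programming, Box Constraints, Barrier Function, Deterministic Annealing, Iterated Logarithm, Worst-Case Complexity

## 1. Introduction

Dang and Xu (2000) minimize a nonconvex quadratic function over a box by adding an entropy term with weight β and lowering β in stages. Their method stops once β is small enough, and their convergence theorem concerns the limit $\beta\to0$ under the assumption of a negative diagonal. No threshold for β is given. It is natural to ask how late the path can still change its destination.

For *global* minimum points, moderate values of β suffice. Cominetti and San Martín (1994) and Weed (2018) proved exponential convergence in linear programming. Karumanchi, Rioux and Goldfeld (2025) proved it for concave quadratic programs, and studied the slower rates of convex and indefinite ones, where the error in value is still $O(\beta)$. These results do not cover the *local* minimum points that the method follows. For the logarithmic barrier, Gould and Toint (1999) showed that such points can converge to a point that is not locally optimal, and Allamigeon et al. (2018) proved exponential lower bounds for path following. We know of no earlier nonelementary lower bound for an entropy barrier path.

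Let $\exp_k$ be the $k$-fold iterate of the exponential function. Towers are familiar from real exponential geometry, where every definable function is eventually bounded by some $\exp_k$ (van den Dries and Miller, 1994) and the depth of iterated logarithms is limited by the rank of a Hardy field (Rosenlicht, 1983). Those results are asymptotic. They neither give a threshold in terms of the data nor say whether towers occur along a stable path of a symmetric quadratic problem.

In this paper we show that towers do occur, and we find their height. Consider nonconvex problems in $n\ge3$ variables with nonzero principal minors and integer data bounded by $M\ge1000n^3$. Call a Karush–Kuhn–Tucker (KKT) point transient if even approximate local minimum points of the barrier function, of relative accuracy δ, eventually abandon it. The largest value $T$ of $1/\beta$ up to which a transient point can hold a local minimum point satisfies

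$$\exp_{n-1}\big(\lfloor M/(1000n)\rfloor\big)\ \le\ T\ \le\ \exp_{n-1}\big(((nM)^n/\delta)^C\big),\tag{1.1}$$

where $C$ is an absolute constant. The mechanism is that the entropy term resolves a failure of strict complementarity one logarithm at a time, so that the $k$th coordinate can have order $\beta\ln\cdots\ln(1/\beta)$, with $k$ logarithms.

Section 2 contains the definitions and constructs the slow path. Section 3 proves that the iterates of the method cannot leave it early. Section 4 proves the upper bound, and Section 5 states what remains open.

## 2. Barrier Function

Consider the problem

$$\min\ f(x)=\tfrac12x^\top Qx+c^\top x\quad\text{subject to}\quad x\in B=\{x\mid l\le x\le u\},\tag{2.1}$$

with $Q$ symmetric and $l<u$. We say that it has *size* $M$ if all entries of $Q,c,l,u$ are integers in $[-M,M]$. Unmarked norms are maximum norms and the matrix norms they induce. The barrier function is

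$$e(x,\beta)=f(x)+\beta\sum_{i=1}^n\big((x_i-l_i)\ln(x_i-l_i)+(u_i-x_i)\ln(u_i-x_i)\big).$$

At an interior point of $B$,

$$\nabla e=\nabla f+\beta\lambda(x),\qquad \nabla^2e=Q+\operatorname{diag}(h),$$

where

$$\lambda_i(x)=\ln\frac{x_i-l_i}{u_i-x_i},\qquad h_i=\frac{\beta}{x_i-l_i}+\frac{\beta}{u_i-x_i}.$$

Since $\lambda_i$ is infinite at the bounds, all local minimum points of $e(\cdot,\beta)$ are interior.

An interior point is *δ-stationary* if $\|\nabla e(x,\beta)\|\le\delta\beta$. It is a *δ-minimum point* if, in addition, $\nabla^2e(x,\beta)$ is positive semidefinite. A KKT point $v$ of (2.1) is *δ-transient* if it is not a limit of δ-minimum points along any sequence $\beta\to0$. Its *lifetime* is the supremum of $1/\beta$ over all β for which $e(\cdot,\beta)$ has a local minimum point within distance $\sqrt\beta$ of $v$.

We first dispose of negative diagonals.

**THEOREM 1.** *Suppose that (2.1) has size $M$ and all $q_{ii}<0$. If $1/\beta\ge\exp(2nM+3)$, every 1-minimum point is within $2\beta$ of a vertex that is a strict local minimum point of (2.1).*

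*Proof.* The Hessian condition gives $h_i\ge1$ for every $i$, so the point $x$ is within $2\beta$ of a vertex $v$. If $v_i=l_i$, then $\lambda_i(x)\le\ln(4\beta)$, and

$$\partial_if(v)\ge\partial_if(x)-2nM\beta\ge\beta\big(\ln(1/\beta)-\ln4-1-2nM\big)>0.$$

In the same way $\partial_if(v)<0$ if $v_i=u_i$. These strict inequalities make $v$ a strict local minimum point. □

For integer data this is a quantitative form of Theorem 3 of Dang and Xu (2000), without its hypothesis $Qv+c\ne0$. Diagonal entries of both signs lead to very different behavior.

For $n\ge3$ and an integer $W\ge1$, take

$$q_{ij}=\min(i,j)\ \text{ except that }\ q_{nn}=-1,\qquad c=0,\qquad B=[0,W]^{n-1}\times[0,1].\tag{2.2}$$

Write $s_k(x)=x_k+\dots+x_n$ and $g=\nabla f$. Then

$$f=\frac12\sum_{k<n}s_k^2-\frac n2x_n^2,\qquad g_k=s_1+\dots+s_k\ \ (k<n),\qquad g_n=g_{n-1}-nx_n.\tag{2.3}$$

At a nonzero KKT point, $g_k>0$ forces $x_k=0$ for $k<n$, and then $g_n<0$ forces $x_n=1$. The only KKT points are therefore the origin, which is not a local minimum point, and $v^*=(0,\dots,0,1)^\top$, where $f=-1/2$.

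All principal minors of $Q$ are nonzero. Principal submatrices that avoid the index $n$ are positive definite. In any other one of order at least two, subtracting the next-to-last row, with index $j$, from the last row leaves $(0,\dots,0,-1-j)$.

Throughout the paper $t=1/\beta$ and $y=tx$. For (2.2) we also put $S_k=ts_k$, $\lambda_0=0$ and $y_0=tW/2$. With $\sigma(z)=1/(1+\exp(-z))$ we have $x_k=u_k\sigma(\lambda_k)$. Since $(\ln\sigma)'=1-\sigma$, for $a\ge0$

$$\sigma(z+a)\le\exp(a)\sigma(z),\qquad\text{and}\qquad \sigma(z+a)\ge\exp(a/2)\sigma(z)\ \text{ if }z+a\le0.\tag{2.4}$$

Let $R_\beta=\{x\in B\mid nx_n\le\beta\}$. At points of $R_\beta$ interior to $B$ we have $h_n>n$. There $\nabla^2e$ is positive definite and

$$\xi^\top\nabla^2e\,\xi\ge\sum_{k<n}s_k(\xi)^2.\tag{2.5}$$

Hence $e(\cdot,\beta)$ has a unique minimum point $p(\beta)$ on $R_\beta$, and this point is interior to $B$. For $\beta\ge n$ it minimizes $e$ over all of $B$.

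We call β *regular* if $np_n(\beta)<\beta$. In that case $p(\beta)$ is a local minimum point on $B$ with positive definite Hessian. By the implicit function theorem, $p$ is smooth on intervals of regular values. So $p$ is the path issuing from the convex regime for as long as β remains regular.

**LEMMA 1.** *At $x=p(\beta)$,*

$$y_{k-1}\ge y_k\exp(S_k/2)\quad(1\le k<n),\qquad Wy_n\le3y_{n-1}.$$

*If $\beta\le1$, then $\|p(\beta)\|_1\le\beta\ln(3nW/\beta)$.*

*Proof.* We have $\partial_ke=0$ for $k<n$ and $\partial_ne\le0$. By (2.3),

$$\lambda_{k-1}=\lambda_k+S_k\le0\quad(1\le k<n),\qquad\lambda_n\le\lambda_{n-1}+ny_n\le\lambda_{n-1}+1.$$

The first two assertions follow from (2.4). For $k<n$ we have $\lambda_k\le-S_1$, so $x_k\le W\exp(-S_1)$, while $x_n\le3\exp(-S_1)$. Summing gives $S_1\exp(S_1)\le3nWt$, whence $S_1\le\ln(3nWt)$. □

**THEOREM 2.** *Problem (2.2) has the following properties.*

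1. *Let $W=1000nA$, where $A\ge n^2$ is an integer. Every β with $1/\beta\le\exp_{n-1}(A)$ is regular, and $p_{n-1}\le2A\beta$, $np_n\le0.006\beta$.*
2. *Let $W=1$ and $m=\lfloor n-10\sqrt n\rfloor\ge1$. Every β with $1/\beta\le\exp_m(1)$ is regular.*
3. *For any $W\ge1$, if $1/\beta>\exp_{n-1}(80W)$, every 1-minimum point is within $2\beta$ of $v^*$.*

*Proof.* In parts 1 and 2 let $x=p(\beta)$ and $\zeta_k=y_k/2$. Lemma 1 gives

$$\zeta_{k-1}\ge\zeta_k\exp(\zeta_k)\quad(1\le k<n),\qquad\zeta_0=tW/4.\tag{2.6}$$

1. Suppose that $\zeta_{n-1}>A$. Then $\zeta_1>\exp_{n-2}(A)$, and also $\zeta_1>A\exp(A)\ge W/4$. Now (2.6) with $k=1$ gives $t>\exp_{n-1}(A)$, a contradiction. Hence $y_{n-1}\le2A$ and $ny_n\le6nA/W=0.006$.

2. By (2.6), $y_m<2$. Lemma 1 also gives
$$y_{k-1}-y_k\ge y_kS_k/2\ge(S_k^2-S_{k+1}^2)/4.$$
Sum from $k$ to $n-1$ and use $y_{n-1}\ge y_n/3\ge y_n^2/4$. This yields $y_{k-1}\ge S_k^2/4$. Thus $S_{m+1}<3$. For $m+2\le k<n$, the inequality $S_{k-1}\ge S_k+S_k^2/4$ gives
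$$\frac1{S_k}-\frac1{S_{k-1}}\ge\frac1{4+S_k}\ge\frac17.$$
Consequently $(n-k)y_n/3\le S_k\le7/(k-m)$ for $m<k<n$. Taking $k=\lfloor(n+m)/2\rfloor$, we get $y_n\le84/(100n-1)<1/n$.

3. Let $x$ be a 1-minimum point. Since $h_n\ge1$, either $x_n\le2\beta$ or $x_n\ge1-2\beta$. Suppose the former. By 1-stationarity,
$$\lambda_{n-1}\le\lambda_n+2,\qquad\lambda_{k-1}\le\lambda_k+S_k+2\quad(1\le k<n).$$
By (2.4), $y_{n-1}\le16W$ and $y_{k-1}\le y_k\exp(S_k+2)$. With $S_0=y_0+S_1$, it follows that $S_{k-1}\le\exp(2S_k+2)$. The numbers $T_k=4S_k+4$ therefore satisfy $T_{k-1}\le\exp(T_k)$ and $T_{n-1}\le80W$. Hence $t\le T_0\le\exp_{n-1}(80W)$, a contradiction.

   So $x_n\ge1-2\beta$. For $k<n$ we then have $g_k\ge1/2$ and $x_k\le W\exp(1-t/2)\le2\beta$. □

Thus, for $W=1000nA$, the origin is δ-transient for every $\delta\le1$, and its lifetime lies between $\exp_{n-1}(A)$ and $\exp_{n-1}(80W)$. On the unit cube the lifetime is still a tower of height $n-O(\sqrt n)$.

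**EXAMPLE 1.** Take $n=4$ and $W=120$, so that

$$Q=\begin{pmatrix}1&1&1&1\\1&2&2&2\\1&2&3&3\\1&2&3&-1\end{pmatrix},\qquad B=[0,120]^3\times[0,1].$$

If β is not regular, then $y_4=1/4$, and Lemma 1 gives $\zeta_3\ge5$. By (2.6), $\zeta_2>742$, $\zeta_1>10^{325}$ and $t>\exp(10^{325})$. The path therefore stays with the origin at least until $\beta=\exp(-10^{325})$.

## 3. The Method

A line search might jump out of the shallow well around $p(\beta)$, especially just after β has been reduced. We show that it does not.

The search direction of Dang and Xu is $d(x)-x$, where $d(x)$ is determined by

$$\lambda(d(x))=-\nabla f(x)/\beta.$$

Hence $\nabla e/\beta=\lambda(x)-\lambda(d(x))$, and δ-stationarity is a relative form of their test that $d(x)-x$ be small. We use this form because the coordinates themselves tend to zero. The method is then as follows.

**Step 0:** Choose an interior point $x$ and $\beta_1\ge4n$. Set $q=1$.

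**Step 1 (stage $q$):** With $\beta=\beta_q$, repeatedly replace $x$ by a minimum point of $e(\cdot,\beta)$ on the segment $[x,d(x)]$. Stop at any 1-stationary iterate, or pass to a limit point of the iterates.

**Step 2:** Set $\beta_{q+1}=\theta_q\beta_q$ with any $\theta_q\in[1/2,1)$. Increase $q$ by one and return to Step 1.

Limit points in Step 1 are interior and stationary (Dang and Xu, 2000, Theorem 4). So every relative tolerance $\delta\le1$ is covered, and so is exact solution of each stage.

For the rest of this section we consider (2.2) with $A\ge n^2$, $W=1000nA$ and $t\le\exp_{n-1}(A)$. Put

$$K=\{x\in B\mid Wx_n\le21x_{n-1}\},\qquad E(x)=t^2\big(e(x,\beta)-e(p(\beta),\beta)\big).$$

The set $K$ is convex. By (2.3), at points of $K$ interior to $B$ we have $f>0$ and $g_k\ge s_1$ for all $k$.

**LEMMA 2.** *Let $x$ be an interior point of $B$.*

1. *If $x\in R_\beta$, then $d(x)\in K$. If $x$ is also 1-stationary, then $x\in K$.*
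2. *If $x\in K$ and $nx_n\ge\beta/4$, then $E(x)\ge38A^2$.*
3. *If $x\in R_\beta$ is κ-stationary with $\kappa\ge1$, then $E(x)\le2n\kappa^2$.*

*Proof.*

1. We have $\lambda_n(d)=\lambda_{n-1}(d)+ny_n\le\lambda_{n-1}(d)+1$. At a 1-stationary point this gives $\lambda_n(x)\le\lambda_{n-1}(x)+3$. Apply (2.4) and $\exp(3)<21$.

2. Put $\xi=t(x-p)$. Since $p$ is stationary and the entropy term is convex,
$$E(x)\ge\tfrac12\xi^\top Q\xi\ge\tfrac12s_{n-1}(\xi)^2-\tfrac n2\xi_n^2.$$
By Theorem 2, $0<\xi_n<y_n$ and $ts_{n-1}(p)\le3A\le12Any_n$. Since $x\in K$, we have $ts_{n-1}(x)\ge47Any_n$. Therefore
$$E(x)\ge\tfrac12(35^2A^2n^2-n)y_n^2\ge38A^2.$$

3. Let ξ be as above, $G=t\nabla e(x,\beta)$ and $G_0=0$. By (2.5) and summation by parts,
$$E(x)\le\sum_{k\le n}(G_k-G_{k-1})s_k(\xi)-\frac12\sum_{k<n}s_k(\xi)^2.$$
Since $|s_n(\xi)|\le1/n$, the right side is at most $2(n-1)\kappa^2+2\kappa/n\le2n\kappa^2$. □

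**LEMMA 3.** *Let $\theta\in[1/2,1)$. Suppose that $x\in K$ is 1-stationary for the parameter $\beta/\theta$ and that $nx_n<\beta/(4\theta)$. Let $d=d(x)$ be computed with the parameter β. Then $z=\theta x+(1-\theta)d$ satisfies $E(z)\le50n^3$.*

*Proof.* Put $\rho=1/\theta$, $\gamma_k=\theta tg_k(x)$ and $\gamma=\theta ts_1(x)$. Then

$$\gamma_k\ge\gamma>0,\qquad|\lambda_k(x)+\gamma_k|\le1,\qquad\lambda_k(d)=-\rho\gamma_k\le\lambda_k(x)+1.$$

By (2.4), $d_n\le3x_n$. So $z_n\le2x_n$, and $z\in R_\beta$.

Since $z_k$ lies between $x_k$ and $d_k$, we have $\lambda_k(z)\le\lambda_k(x)+1$. Also $z_k\ge x_k/2$, and $u_k-x_k\ge u_k/4$ because $\lambda_k(x)\le1$. These give $\lambda_k(z)\ge\lambda_k(x)-\ln8$. Hence $|\lambda_k(z)+\gamma_k|\le4$.

Next, $d_k\le u_k\exp(-\rho\gamma_k)$ and $x_k\ge u_k\sigma(-\gamma_k-1)\ge u_k\exp(-\gamma_k)/6$. Thus $d_k\le6x_k\exp(-(\rho-1)\gamma)$. The entries of $Q$ have modulus at most $n$, so

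$$(1-\theta)t\|Qd\|\le6n(\rho-1)\gamma\exp(-(\rho-1)\gamma)\le3n.$$

Finally,

$$t\,\partial_ke(z,\beta)=\gamma_k+\lambda_k(z)+(1-\theta)t(Qd)_k.$$

So $z$ is $5n$-stationary, and part 3 of Lemma 2 applies. □

**THEOREM 3.** *Apply the method to (2.2) with $A\ge n^2$ and $W=1000nA$. In every stage $q\ge2$ with $1/\beta_q\le\exp_{n-1}(A)$, all iterates satisfy*

$$f(x)>0,\qquad x_n<\beta_q/n.$$

*This includes all stages with $2\le q\le\exp_{n-2}(A)$.*

*Proof.* We show by induction that each stage ends at a 1-stationary point of $K$ with $nx_n<\beta_q/4$. For $q=1$ this follows from $\beta_1\ge4n$ and part 1 of Lemma 2.

The next stage, with parameter β, starts at a point $x\in K$ with $nx_n<\beta/2$. If it makes no step, then $x$ is 1-stationary for β. In this case $E(x)\le2n$, and part 2 of Lemma 2 gives $nx_n<\beta/4$.

Otherwise the segment $[x,d(x)]$ lies in $K$ and contains the point $z$ of Lemma 3. The next iterate thus lies in

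$$K'=\{x\in K\mid E(x)\le50n^3\}.$$

Since $50n^3<38A^2$, every point of $K'$ interior to $B$ has $nx_n<\beta/4$. At such a point $d(x)\in K$ again, and the line search does not increase $E$. All further iterates of the stage, and their limit points, therefore remain in the closed set $K'$. This completes the induction and proves both inequalities.

The last assertion follows from $1/\beta_q\le2^{q-1}$. □

With $A=n^2$ the input has polynomial length, and the optimal value is $-1/2$. The number of stages needed to get below zero is nevertheless not bounded by any elementary function of $n$. Already for $n=4$ and $W=64000$ it exceeds $10^{3{,}000{,}000}$.

## 4. The Upper Bound

Following the terminology of linear complementarity (Cottle, Pang and Stone, 1992), we call $Q$ *nondegenerate* if all its principal minors are nonzero. No complementarity assumption is made on the KKT points.

**THEOREM 4.** *There is an absolute constant $C$ with the following property. Let (2.1) have size $M$ and $n\ge2$, with $Q$ nondegenerate and not positive definite. Let $0<\delta\le1$ and $\Lambda=((nM)^n/\delta)^C$. Suppose that $x$ is a local minimum point of $e(\cdot,\beta)$ and*

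$$1/\beta\ge\exp_{n-1}(\Lambda).$$

*Then there is a KKT point $v$ with $\|x-v\|\le\sqrt\beta$ such that, for every $0<\beta'\le\beta$, the function $e(\cdot,\beta')$ has a δ-minimum point within distance $\sqrt{\beta'}$ of $v$.*

*Proof.* Translate and reflect coordinates so that $l=0$ and $x\le u/2$. This preserves integrality and principal minors. By Cramer's rule there is a number $\Delta=(nM)^{O(n)}$, $\Delta\ge100$, that bounds $n$, $\|Q\|$, $\|c\|$, $\|u\|$, and all $|\det Q_{JJ}|$ and $\|Q_{JJ}^{-1}\|$. Choose $C$ so that $\Lambda\ge(\Delta/\delta)^{40}$, and put $\epsilon=(\delta/\Delta)^{20}$.

Let $\ell_0=t$ and $\ell_{k+1}=\ln\ell_k$. Then $\ell_{n+1}\ge1$ and

$$\ell_k\ge\Lambda,\qquad\Delta^7\ell_{k+1}\le\epsilon\ell_k\qquad(0\le k\le n-1).\tag{4.1}$$

The same inequalities hold for every larger value of $t$. With logarithms taken componentwise, stationarity says that

$$\Phi:=t\nabla e=Qy+\ln y+tc-\ell_1\mathbf 1-\ln(u-x)=0.$$

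Note that $|\ln(u_i-x_i)|\le\Delta$ and $1/y_i\le h_i\le2/y_i$.

*1. Expansion in iterated logarithms.* Let $J=\{i\mid y_i\ge1\}$ and $b^0=-c$. Given $b^k$, let $a^k$ be the vector supported on $J$ with $(Qa^k)_J=b^k_J$, and put

$$w^k=Qa^k-b^k,\qquad P_k=\{i\mid a_i^k\ne0,\ a_i^j=0\text{ for all }j<k\}.$$

Continue with $b^1=\mathbf 1-\mathbf 1_{P_0}$ and $b^{k+1}=-\mathbf 1_{P_k}$ for $k\ge1$, where $\mathbf 1_P$ is the indicator vector of $P$.

Every $b^k$ is integral. So the nonzero entries of $a^k$ and $w^k$ have modulus at least $1/\Delta$. Also $\|a^k\|\le\Delta^2$, $\|w^k\|\le\Delta^4$ and $w^k_J=0$. With $r^k=y-\sum_{j\le k}\ell_ja^j$, we have for $k\ge1$ the identity

$$\Phi=Qr^k+\Big[\ln y+\sum_{j\le k}\ell_jw^j-\sum_{j<k}\ell_{j+1}\mathbf 1_{P_j}\Big]-\ln(u-x).\tag{4.2}$$

We claim that

$$\|r^k\|\le\Delta^3\ell_{k+1}\qquad(0\le k\le n).\tag{4.3}$$

Outside $J$ we have $0<r_i^k=y_i<1$. It therefore suffices to prove $|(Qr^k)_i|\le\ell_{k+1}+2\Delta$ for $i\in J$, since this gives $\|r^k_J\|\le\Delta(\ell_{k+1}+3\Delta)$.

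For $k=0$, this follows from $(Qr^0)_i=\ell_1-\ln y_i+\ln(u_i-x_i)$ and $1\le y_i\le t\Delta$. Let $k\ge1$, and assume (4.3) for smaller indices. If $i\in P_j$ with $j<k$, then (4.1) and (4.3) give

$$a_i^j>0,\qquad|y_i-\ell_ja_i^j|\le\epsilon\ell_ja_i^j,\qquad|\ln y_i-\ell_{j+1}|\le\Delta.\tag{4.4}$$

For any other $i\in J$ we have $1\le y_i=r_i^{k-1}\le\Delta^3\ell_k$, so $0\le\ln y_i\le\ell_{k+1}+\Delta$. In both cases (4.2) gives the required bound. This proves (4.3), and also (4.4) for all $j\le n-1$.

Divide the indices into three disjoint sets:

- $F=P_0\cup\dots\cup P_{n-1}$;
- $Z$, the set of $i$ with $w_i^j\ne0$ for some $j\le n-1$, which is disjoint from $J$;
- $D$, the remaining indices.

For $i\in F$, (4.4) gives $y_i\ge\Lambda/(2\Delta)$, so $h_i\le\epsilon$. The Hessian is positive semidefinite, and every eigenvalue of $Q_{FF}$ has modulus at least $1/\Delta$. Hence

$$\text{every eigenvalue of }Q_{FF}\text{ is at least }1/\Delta.\tag{4.5}$$

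For $i\in Z$, let $j$ be the least index with $w_i^j\ne0$. By (4.2) with $k=n$,

$$|\ln y_i+\ell_jw_i^j|\le\Delta^6\ell_{j+1}\le\epsilon\ell_j/\Delta.$$

Since $y_i<1$, this implies

$$w_i^j\ge1/\Delta,\qquad y_i\le\exp(-\ell_j/(2\Delta))\le\epsilon.\tag{4.6}$$

*2. The last level.* We claim that $a_i^n=w_i^n=0$ for $i\in D$. This is clear if $D$ is empty. It is also clear if $P_{n-1}$ is empty, because then $b^n=0$.

Suppose that both are nonempty. For $k\ge1$, an empty $P_k$ forces an empty $P_{k+1}$, so $P_1,\dots,P_{n-1}$ are all nonempty. Counting indices and relabeling, we obtain

$$P_k=\{k\}\quad(1\le k<n),\qquad D=\{n\},\qquad P_0=Z=\emptyset.$$

Then $c=0$, the vectors $a^1,\dots,a^{n-1}$ span the hyperplane $x_n=0$, and $Qa^k=b^k$ for $1\le k<n$. Each of these $b^k$ has equal entries in positions $n-1$ and $n$. So $\xi=\mathbf 1_{\{n\}}-\mathbf 1_{\{n-1\}}$ satisfies $Q\xi=\omega\mathbf 1_{\{n\}}$, where $\omega=\xi^\top Q\xi$ is a nonzero integer.

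If $\omega>0$, then (4.5) makes $Q$ positive definite, which is excluded. Hence $\omega\le-1$. The Hessian condition $\omega+h_n+h_{n-1}\ge0$ now gives $y_n\le3$. From $\xi^\top\Phi=0$ we get

$$y_{n-1}=y_n\exp(\omega y_n)\,\frac{u_{n-1}-x_{n-1}}{u_n-x_n}\le6\Delta.$$

This contradicts $y_{n-1}\ge\Lambda/(2\Delta)$ and proves the claim.

Write $r=r^n$. By the claim, $r_i=y_i$ for every $i\notin F$. Put $\rho=\max(1,\|r\|)$. By (4.2) and (4.4), $|(Qr)_i|\le\ln\rho+2\Delta$ on $J$. Hence $\rho\le\Delta(\ln\rho+3\Delta)$, which yields

$$\|r\|\le\Delta^3.\tag{4.7}$$

*3. Continuation.* Let $t'=1/\beta'\ge t$, with iterated logarithms $\ell'_k$, and put $\eta=\delta/\Delta^5$. Define $x'=y'/t'$ by

$$y_i'=\begin{cases}\displaystyle\sum_{k\le n}\ell_k'a_i^k+r_i,&i\in F,\\[3mm]\displaystyle(1-\eta)\,y_i\exp\Big(-\sum_{k\le n}(\ell_k'-\ell_k)w_i^k\Big),&i\notin F.\end{cases}$$

The sum in the exponent vanishes on $D$. On $Z$ it is nonnegative, by (4.6) and the inequalities

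$$0\le\ell_{k+1}'-\ell_{k+1}\le(\ell_k'-\ell_k)/\Lambda\qquad(k\le n-1).$$

Thus $0<y_i'\le(1-\eta)y_i$ outside $F$. For $i\in P_j\subseteq F$, (4.1) and (4.7) give $|y_i'-\ell_j'a_i^j|\le\epsilon\ell_j'a_i^j$.

Put $v=a^0$. Then

$$\|x'-v\|\le\Delta^4\ell_1'/t'\le\sqrt{\beta'}\le\epsilon,$$

and likewise $\|x-v\|\le\sqrt\beta\le\epsilon$. In particular $x'$ is interior and $v<u$. By (4.4) and (4.6), both $v$ and $\nabla f(v)=w^0$ are nonnegative. Their supports are disjoint, so $v$ is a KKT point.

Compare the three terms of (4.2), with $k=n$, at $(x',t')$ and at $(x,t)$.

- The remainder is unchanged on $F$. It changes by at most $\eta\Delta^3$ on $D$ and by at most ε on $Z$. So the first term changes by at most $\eta\Delta^4+\Delta\epsilon$.
- On $P_j\subseteq F$ the bracket equals $\ln(y_i/\ell_j)$ and changes by at most $3\epsilon$. Outside $F$ it changes by exactly $\ln(1-\eta)$.
- The last term changes by at most $5\epsilon$.

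The total is less than δ, so $x'$ is δ-stationary.

It remains to compare the Hessians $H'$ and $H$ at the two points. On $F$ we have $h_i'-h_i\ge-\epsilon$. On the complement $N$ of $F$ we have $x_i\le\epsilon$, so $h_i\le(1+2\epsilon)/y_i$, while $h_i'\ge(1+\eta)/y_i$. By (4.7),

$$h_i'-h_i\ge\gamma:=\eta/(2\Delta^3)\qquad(i\in N).$$

Writing $|\cdot|$ for the Euclidean norm, we obtain from (4.5) that

$$\xi^\top H\xi\ge\xi^\top Q\xi\ge|\xi_F|^2/(2\Delta)-3\Delta^3|\xi_N|^2$$

for every ξ. Since $H$ is positive semidefinite, $\xi^\top H\xi\ge\nu\,\xi^\top H\xi$ for $\nu=\gamma/(6\Delta^3)<1$. Therefore

$$\xi^\top H'\xi\ge\Big(\frac{\nu}{2\Delta}-\epsilon\Big)|\xi_F|^2+\frac\gamma2|\xi_N|^2.$$

Both coefficients are positive, so $H'$ is positive definite. □

**THEOREM 5.** *Let $n\ge3$, $M\ge1000n^3$ and $0<\delta\le1$. Let $T$ be the largest lifetime of a δ-transient KKT point among all nonconvex problems (2.1) of size $M$ with $Q$ nondegenerate. Then $T$ satisfies (1.1).*

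*Proof.* The lower bound follows from Lemma 1 and Theorem 2 with $A=\lfloor M/(1000n)\rfloor$.

For the upper bound, suppose that a KKT point $\bar v$ has lifetime greater than $\exp_{n-1}(\Lambda)$. Then Theorem 4 applies to a local minimum point within $\sqrt\beta\le\epsilon$ of $\bar v$, and gives a KKT point $v$ with $\|v-\bar v\|\le2\epsilon$. The free coordinates of a KKT point solve a nonsingular principal system, so they have denominators at most Δ. Distinct KKT points are thus at least $\Delta^{-2}$ apart. Hence $v=\bar v$, and $\bar v$ is not δ-transient. □

## 5. Conclusions

For nondegenerate problems with integer data, the worst-case lifetime of a transient point is a tower of exactly $n-1$ exponentials. The lower bound binds the iterates of the method as well as the ideal path, and it holds on a problem with a single local minimum point. The negative diagonal assumed by Dang and Xu therefore matters greatly, since it reduces the tower to one exponential.

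Two cases are not settled here. The proof of Theorem 4 does not cover matrices with a vanishing principal minor. It also requires $\delta>0$. The bounded part $r$ of the expansion solves a transcendental system, and we have no lower bound on the distance of that system from a bifurcation.
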